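# On the limits of derivative tests in constrained set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_C F(x)$, $G(x)\cap(-K)\ne\emptyset$, where $F$ and $G$ are locally Lipschitz with compact values, the values of $G$ are convex subsets of $\mathbb R^p$, and $C$ is pointed with non-empty interior. The known Dini sufficient conditions need a calmness hypothesis on the constraint, and we ask whether another derivative can decide optimality without it. By a derivative we mean any measurable map into a separable metric space which depends only on the germ of the data at the reference point $x^0$.

Let $p\ge3$, and let $K\ne\{0\}$ contain no hyperplane. We prove that for every derivative and almost every rotated copy of $K$ there are two problems with the same derivative, such that the reference point is an isolated minimizer of one and is not even weakly efficient for the other. For all other cones an exact test for stable isolated minimizers exists, if the derivative may depend on $G(x^0)$, the contact points and the multipliers. In the negative result $G(x^0)$ is a strictly convex body of class $C^\infty$. When $G(x^0)$ is a real analytic convex body and $K$ is semialgebraic, a rescaled Dini derivative gives a necessary and sufficient condition for stable isolated minimizers.

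*Key words:* Set-valued optimization, Isolated minimizers, Generalized derivatives, Inner calmness, Zero-one law.

*Math. Subject Classification:* 49J53, 49J52, 90C29, 90C46, 52A20.

## 1 Introduction

Our subject is the set-valued optimization problem (svp)

$$\min{}_C F(x),\qquad G(x)\cap(-K)\ne\emptyset, \tag{1}$$

with set-valued functions (svf) $F:\mathbb R^n\rightsquigarrow\mathbb R^m$, $G:\mathbb R^n\rightsquigarrow\mathbb R^p$ and closed convex cones $C$, $K$. Sufficient conditions in terms of the Dini derivative were obtained for Lipschitz vector problems in [8], [9], and for unconstrained svp in [5]. Ginchev and Rocca [10] extended them to (1) under a hypothesis $\mathbb G(x^0,z^0)$, which requires $G(x)\cap(-K)$ to contain a point within $O(\|x-x^0\|)$ of $z^0$ whenever it is non-empty. They showed that their theorem fails without it.

Hypotheses of this kind are now called inner calmness. They have been weakened, but they remain in the calculus of graphical derivatives [2] and of value functions [1]. Convexity of the values does not provide them, since support points of a Lipschitz convex-valued svf can move like a square root [6, Example 5.1].

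One may suspect that the Dini derivative is simply the wrong tool. There are many alternatives, among them Clarke derivatives, coderivatives and higher-order tangent sets [15], derivatives of scalarizations [11], and epiderivatives [12]. Here we treat at once all measurable local constructions with values in a separable metric space. Under the standing assumptions of Section 2 we prove the following.

- If $p\ge3$ and $K\ne\{0\}$ contains no hyperplane, then each such derivative confuses isolated minimizers with non-minimizers for almost every position of $K$. If the derivative respects rotations, it does so for $K$ itself (Theorem 1 and Corollary 1).
- These are exactly the cones admitting no derivative test (Theorem 2).
- Building the cone into the derivative, as epiderivatives do, leaves no exact calculus. For $p\ge3$ and pointed $K$, adding a constant segment to $G$ already defeats every derivative (Theorem 3).
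- The obstruction occurs with $G(x^0)$ of class $C^\infty$. It disappears when $G(x^0)$ is a real analytic body and $K$ is semialgebraic. Replacing the factor $1/t$ in the Dini derivative by a matrix then makes the condition of [10] necessary and sufficient for stable isolated minimizers, without $\mathbb G$ (Theorem 5 and Corollary 2).

We know of no earlier impossibility theorem of this generality for (1). Several of the tools are classical. Zero-one laws are a standard obstruction to classification in descriptive set theory, and random coverings go back to Dvoretzky [7]. For the irregularity of typical convex bodies see [17]. Normalizing caps by linear maps is familiar from the Monge–Ampère equation [4], and the scale $\sqrt t$ from perturbation analysis [3].

## 2 Preliminaries

All norms are Euclidean, and $B$, $\bar B$ are the open and closed unit balls. We put $d(X,Y)=\inf\{\|x-y\|\mid x\in X,\ y\in Y\}$ and $X'=\{\eta\mid\langle\eta,x\rangle\ge0\text{ for all }x\in X\}$. The cone $C$ is fixed, pointed, and has non-empty interior. After a translation, the reference pair is $(x^0,y^0)=(0,0)$.

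Denote by $\mathcal P$ the set of pairs $(F,G)$ of locally Lipschitz svf with non-empty compact values, such that $G$ has convex values and $0$ is a properly efficient point of $F(0)$. The last requirement means that $0\in F(0)$ and, for some $\alpha>0$,

$$d(y,-C)\ge\alpha\|y\|\quad\text{for all }y\in F(0). \tag{2}$$

Let $(F,G)\in\mathcal P$ and let $0$ be feasible. As in [10], the pair $(0,0)$ is a *w-minimizer* if $F(x)\cap(-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $0$. It is an *i-minimizer* if $d(F(x),-C)\ge\alpha\|x\|$ for these $x$ and some $\alpha>0$. We call it a *stable i-minimizer* if

$$\mathcal E_K(F,G):=\liminf_{x\to0}\frac{d(F(x),-C)+d(G(x),-K)}{\|x\|}>0. \tag{3}$$

Equivalently, it remains an i-minimizer when $G(x)$ is enlarged to $G(x)+\varepsilon\|x\|\bar B$ with a small $\varepsilon>0$. Compare the isolated minimizers in the second sense of [9].

At the other extreme, we call $(0,0)$ a *descent point* if there are $\alpha>0$ and non-zero $x^k\to0$ with

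$$\alpha\|x^k\|\bar B\subset F(x^k)+C,\qquad \alpha\|x^k\|\bar B\subset G(x^k)+K.$$

A descent point is not a w-minimizer.

The *contact data* of (1) are the triple $(A,Z,M)$, where

$$A=G(0),\qquad Z=A\cap(-K),\qquad M=A'\cap K'.$$

Thus $Z$ consists of the contact points, and $M$ of the multipliers separating $A$ from $-K$.

The Dini derivative of a svf $\Phi$ at $(0,w)$ is $\Phi'(0,w;u)=\operatorname{Limsup}_{t\to0^+}t^{-1}(\Phi(tu)-w)$. The sufficient condition of [10] reads

$$\forall u\ne0:\quad (F\times G)'(0,(0,z^0);u)\cap\bigl(-(C\times K[-z^0])\bigr)=\emptyset, \tag{4}$$

where $K[-z^0]$ is the tangent cone of $K$ at $-z^0$.

Equip $\mathcal P$ with the $\sigma$-algebra generated by the functions $(F,G)\mapsto d(y,F(x))$ and $(F,G)\mapsto d(z,G(x))$.

**Definition 1.** A *derivative* is a measurable map $\mathcal D$ from $\mathcal P$ into a separable metric space which is *local*, that is, takes equal values on pairs that coincide in a neighbourhood of $x=0$.

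No homogeneity, order of approximation or calculus rule is required. Countably many derivatives can be joined into one.

The closed subsets of a Euclidean space form a separable metrizable space under Painlevé–Kuratowski convergence [15, Chapter 4]. The graph of the Dini derivative at a given point is therefore a derivative. It is measurable because its distance function is a lower limit, over rational $t$, of measurable functions. Other examples are the graphs of the adjacent derivative, the Clarke derivative and the limiting coderivative, and the same objects for $G+K$ with $K$ fixed. For a fixed $K$, the number $\mathcal E_K$ is also a derivative, although it only restates the question.

The estimate in the following proof is a variant of [10, Lemma 2].

**Lemma 1.** *Let $(F,G)\in\mathcal P$ and let $0$ be feasible. Then $(0,0)$ fails to be a stable i-minimizer if and only if there are $u$ with $\|u\|=1$, $t_k\to0^+$ and $y^k\in F(t_ku)$ such that $y^k/t_k\to\bar y\in-C$ and $d(G(t_ku),-K)=o(t_k)$.*

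**Proof.** These properties clearly give $\mathcal E_K=0$. Conversely, let the quotient in (3) tend to zero along $t_ku^k$, where $\|u^k\|=1$ and $u^k\to u$. By the Lipschitz property it tends to zero along $t_ku$ as well. If $L$ is a Lipschitz constant, then (2) and the triangle inequality give

$$\alpha\|y\|\le d(y,-C)+(1+\alpha)Lt_k\quad\text{for }y\in F(t_ku). \tag{5}$$

Choose $y^k\in F(t_ku)$ nearest to $-C$. By (5) the sequence $y^k/t_k$ is bounded, and its cluster points lie in $-C$. □

**Lemma 2 ([16]).** *Let $\varphi$ be convex and $C^\infty$ near $0\in\mathbb R^q$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Suppose that $\varphi$ vanishes to finite order at $0$ along every line through $0$. Then there are orthonormal coordinates and positive even integers $k_1,\dots,k_q$ such that $t^{-1}\varphi(t^{1/k_1}s_1,\dots,t^{1/k_q}s_q)$ converges locally uniformly, as $t\to0^+$, to a convex polynomial vanishing only at $0$.*

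## 3 A family of constraints

In this section $p\ge3$, and $e^1,e^2,e$ are orthonormal vectors in $\mathbb R^p$. We write

$$h(z)=\langle e,z\rangle,\qquad H=e^\perp,\qquad v(\theta)=\cos\theta\,e^1+\sin\theta\,e^2.$$

Let $\mathcal A$ be the complete metric space of compact convex sets $A$ with $0\in A\subset\{h\ge0\}$, under the Hausdorff distance.

We call $A\in\mathcal A$ *universal* if its small caps imitate every shape, in the following sense. For each compact convex $S\subset H$ containing $0$ and each integer $k\ge2$, there are $\ell\in(0,1/k)$ and $t\in(0,\ell^k)$ with

$$\ell S+2te+t\bar B\subset\operatorname{int}A,\qquad A\cap\{h\le2t\}\subset\ell S+\frac{\ell}{k}B. \tag{6}$$

Taking for $S$ first $\{0\}$ and then $\bar B\cap H$, and letting $k\to\infty$, we see that a universal set satisfies

$$A\cap H=\{0\},\qquad A'=\mathbb R_+e. \tag{7}$$

**Lemma 3.** *The universal sets form a residual subset of $\mathcal A$. One of them is strictly convex and has a $C^\infty$ boundary.*

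**Proof.** List as $(S_j,k_j)$, $j\ge1$, the pairs in which $k_j\ge2$ and $S_j\ni0$ is a polytope with vertices in a fixed countable dense subset of $H$. It suffices to verify (6) for these pairs. Indeed, given $(S,k)$, we may use a pair with $k_j=2k$ and $S\subset S_j\subset S+\frac1{2k}B$.

$1^0$. For fixed $S,k,\ell,t$, both inclusions in (6) are open conditions on $A\in\mathcal A$. Given $A$, $S$, $k$ and small $\gamma,\ell>0$, put

$$V=\ell S+\frac{\ell}{2k}(\bar B\cap H),\qquad \tilde A=\operatorname{conv}\bigl((A+\gamma e)\cup V\bigr).$$

Then $\tilde A$ is close to $A$, it meets $H$ exactly in $V$, and it contains $\operatorname{conv}(V\cup\{\gamma e\})$. Hence it satisfies (6) for all small $t$. So each pair $(S_j,k_j)$ defines a dense open subset of $\mathcal A$.

$2^0$. Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and have $\chi''>0$ on $(0,\infty)$. For a compact convex $V\subset H$ put

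$$\varphi_V(s)=\int\chi\Bigl(\langle w,s\rangle-\max_{s'\in V}\langle w,s'\rangle\Bigr)\,dw,\qquad s\in H,$$

the integral being taken over the unit sphere of $H$. This function is convex and $C^\infty$. It vanishes exactly on $V$, and its Hessian is positive definite outside $V$.

We choose positive numbers $\ell_j,c_j,t_j$ recursively, in this order.

- Take $\ell_j<1/k_j$ so small that $V_j=\ell_jS_j+\frac{\ell_j}{2k_j}(\bar B\cap H)$ lies in $\frac1jB$ and in all the preceding sets $V_i$.
- Take $c_j$ so small that the $C^j$ norm of $c_j\varphi_{V_j}$ on $j\bar B\cap H$ is at most $2^{-j}\min(1,t_1,\dots,t_{j-1})$.
- Take $t_j<\min(\ell_j^{k_j},\ell_j/(8k_j))$ so small that $c_j\varphi_{V_j}(s)\le2t_j$ implies $d(s,V_j)<\ell_j/(4k_j)$.

The sum $\varphi=\sum_jc_j\varphi_{V_j}$ is $C^\infty$, strictly convex and coercive, and $\varphi\le t_j/2$ on $V_j$. Therefore

$$A=\{s+\tau e\mid s\in H,\ \varphi(s)+\tau^2\le\tau\}$$

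belongs to $\mathcal A$, is strictly convex, and has a $C^\infty$ boundary.

A point $s+\tau e$ of $\ell_jS_j+2t_je+t_j\bar B$ has $s\in V_j$ and $t_j\le\tau<1/2$. Then $\varphi(s)\le\tau/2<\tau-\tau^2$, which gives the first inclusion in (6). A point of $A$ with $\tau\le2t_j$ has $\varphi(s)\le2t_j$. Its distance from $\ell_jS_j$ is thus less than $\frac{\ell_j}{2k_j}+\frac{\ell_j}{4k_j}+2t_j<\frac{\ell_j}{k_j}$, which gives the second. □

Let $Q_\theta$, $\theta\in[0,1]$, be convex cones containing $0$, such that $v(\theta)\in Q_\theta\subset\{h\le0\}$ and

$$\mu(\gamma):=\inf\{d(v(\beta),Q_\theta)\mid\beta,\theta\in[0,1],\ |\beta-\theta|\ge\gamma\}>0\quad\text{for }0<\gamma\le1. \tag{8}$$

Note that $\mu\le1$.

Let $I_1,I_2,\dots$ be the non-degenerate closed subintervals of $[0,1]$ with rational ends. Let $\hat I_j$ be the closed interval with the same centre as $I_j$ and three times its length $|I_j|$. We say that a set $\omega\subset\mathbb N$

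- *hits* $\theta$ if $\theta\in I_j$ for infinitely many $j\in\omega$;
- *misses* $\theta$ if $\theta\in\hat I_j$ for only finitely many $j\in\omega$.

Two svf $G_1,G_2$ have *contact of infinite order* if, for every $\varepsilon>0$ and $N\in\mathbb N$, all $x$ sufficiently near $0$ satisfy $G_1(x)\setminus\varepsilon B=G_2(x)\setminus\varepsilon B$ and

$$d(z,G_1(x))+d(z,G_2(x))\le\|z\|^N\quad\text{for all }z\in G_1(x)\cup G_2(x).$$

**Lemma 4.** *Let $A$ be universal. There are numbers $t_j\to0^+$ and $\ell_j\in(0,1)$, and Lipschitz svf $G_\omega$, $\omega\subset\mathbb N$, with compact convex values and $G_\omega(0)=A$, which have the following properties.*

*(a) If $\omega$ misses $\theta$, then $d(G_\omega(x),Q_\theta)\ge x_1/2$ for all $x$ near $0$.*

*(b) If $j\in\omega$, $\theta\in I_j$ and $x_1=t_j$, then $\ell_jv(\theta)+t_j\bar B\subset G_\omega(x)$.*

*(c) Any two of the $G_\omega$ have contact of infinite order.*

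*(d) For fixed $x$, the set $G_\omega(x)$ increases with $\omega$ and depends on at most one coordinate of $\omega\in2^{\mathbb N}$. A finite change of $\omega$ leaves $G_\omega$ unchanged near $0$.*

**Proof.** Put

$$\Gamma_j=\operatorname{conv}v(I_j),\qquad S_j=\operatorname{conv}(\Gamma_j\cup\{0\}),\qquad \mu_j=\mu(|I_j|).$$

Choose successively integers $k_j\ge\max(j,200/\mu_j)$ and numbers $\ell_j,t_j$ as in (6) for $(S_j,k_j)$. Take $k_{j+1}$ so large that $t_{j+1}<t_j/3$. The intervals $J_j=[t_j/2,3t_j/2]$ are then disjoint, and $t_j<\ell_j/k_j$.

By (6), the convex set $E_j=\ell_j\Gamma_j+2t_je+t_j\bar B$ lies in $A$. For $r\in J_j$ let

$$\psi(r)=3t_j-6|r-t_j|,\qquad R(r)=\operatorname{conv}\bigl(A\cup(E_j-\psi(r)e)\bigr).$$

We define $G_\omega(x)=x_1e+A_\omega(x_1)$, where

$$A_\omega(r)=\begin{cases}R(r), & r\in J_j,\ j\in\omega,\\ R(r)\cap\{h\ge-t_j/4\}, & r\in J_j,\ j\notin\omega,\\ A, & r\notin\bigcup_jJ_j.\end{cases}$$

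Properties (b) and (d) follow directly from this definition.

$1^0$. *Lipschitz continuity.* On $J_j$ the svf $R$ is Lipschitz with constant $6$, and it equals $A$ at the ends. To treat the truncation, fix $a^*\in A$ with $h^*=h(a^*)>0$. Let $r,r'\in J_j$ and $w\in R(r)$ with $h(w)\ge-t_j/4$. Choose $w'\in R(r')$ with $\|w-w'\|\le\delta:=6|r-r'|$. The point

$$\frac{h^*w'+\delta a^*}{h^*+\delta}$$

lies in $R(r')\cap\{h\ge-t_j/4\}$, within $\delta\operatorname{diam}R(r')/h^*$ of $w'$. Thus $A_\omega$ has one Lipschitz constant on all the intervals $J_j$. It equals $A$ outside their interiors, so it is Lipschitz on $\mathbb R$.

$2^0$. *The points removed by truncation.* Let $r\in J_j$ and $z=re+w$, where $w\in R(r)$ and $h(w)<-t_j/4$. We call such points $z$ *low*. Since $0\in A$, we can write

$$w=a+\lambda(b-\psi(r)e),\qquad a\in A,\quad b\in E_j,\quad 0\le\lambda\le1.$$

From $h(b)-\psi(r)\ge-2t_j$ we get $0\le h(a)<2\lambda t_j-t_j/4$. Hence $\lambda>1/8$ and $h(a)\le2t_j$. By (6), $a$ is within $\ell_j/k_j$ of $\ell_jS_j$. Consequently

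$$d\bigl(z,\ell_j(S_j+\lambda\Gamma_j)\bigr)\le\frac{\ell_j}{k_j}+r+|2t_j-\psi(r)|+t_j\le\frac{6\ell_j}{k_j}\le\frac{\mu_j\ell_j}{32}.$$

Since $\cos1>1/2$, every point of $S_j+\lambda\Gamma_j$ has the form $\varrho v(\beta)$ with $\beta\in I_j$ and $1/16\le\varrho\le2$. It follows that

$$\ell_j/32\le\|z\|\le3\ell_j. \tag{9}$$

For $\theta\notin\hat I_j$ we also obtain from (8)

$$d(z,Q_\theta)\ge\frac{\mu_j\ell_j}{16}-\frac{\mu_j\ell_j}{32}\ge\frac{6\ell_j}{k_j}\ge\frac r2. \tag{10}$$

$3^0$. *Property (a).* We may assume $r=x_1>0$. A point $z\in G_\omega(x)$ which is not low has $h(z)\ge r/2$, and so $d(z,Q_\theta)\ge r/2$. Low points belong to $G_\omega(x)$ only if $r\in J_j$ with $j\in\omega$. For small $r$ we then have $\theta\notin\hat I_j$, and (10) applies.

$4^0$. *Property (c).* A point $z\in G_\omega(x)\setminus G_{\omega'}(x)$ is low, with $x_1\in J_j$ for some $j$. Since $A\subset A_{\omega'}(x_1)$ and $R(x_1)\subset A+3t_j\bar B$, we have

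$$d(z,G_{\omega'}(x))\le3t_j\le3\ell_j^{k_j}.$$

As $x\to0$ we have $j\to\infty$, so $\ell_j\to0$ and $k_j\to\infty$. Both requirements of (c) now follow from (9). □

The next lemma says that no measurable invariant of the tail of $\omega$ can record which points $\omega$ hits.

**Lemma 5.** *Let $f$ be a Borel map from $2^{\mathbb N}$ into a separable metric space, invariant under finite changes of its argument. Then for almost every $\theta\in[0,1]$ there are $\omega_1,\omega_2$ with $f(\omega_1)=f(\omega_2)$, such that $\omega_1$ misses $\theta$ and $\omega_2$ hits $\theta$.*

**Proof.** The set $\Theta$ of such $\theta$ is the projection of a Borel subset of $[0,1]\times2^{\mathbb N}\times2^{\mathbb N}$. It is therefore analytic, and hence Lebesgue measurable [13, Theorem 21.10]. Every set of positive measure contains a non-empty perfect compact set. So it suffices to show that $\Theta$ meets every such set $\Pi\subset(0,1)$.

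Start with the interval $[0,1]$. Inside each interval already chosen, choose two of the intervals $I_j$ whose interiors meet $\Pi$ and whose enlargements $\hat I_j$ are disjoint and contained in it. Generation $N$ then consists of $2^N$ intervals of length at most $3^{-N}$, with pairwise disjoint enlargements.

From each generation $N\ge1$ draw one interval uniformly at random, the draws being independent. Let $\omega$ be the set of indices drawn. The random element $f(\omega)$ is unaffected by finitely many draws. Kolmogorov's zero-one law, applied to a countable base of the target space, shows that $f(\omega)$ is constant on an event $\Omega$ of probability one.

Given an interval of generation $N$, each later draw falls inside it with probability $2^{-N}$. So almost surely every interval of every generation contains infinitely many drawn intervals. Fix an outcome $\omega_2\in\Omega$ with this property. Among its intervals there is an infinite nested sequence, which shrinks to a point $\theta\in\Pi$. Thus $\omega_2$ hits $\theta$.

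Now keep $\theta$ fixed. The enlargement of the $N$-th drawn interval contains $\theta$ with probability at most $2^{-N}$. By the Borel–Cantelli lemma, almost every outcome misses $\theta$. Choosing such an outcome $\omega_1\in\Omega$, we get $\theta\in\Theta\cap\Pi$. □

## 4 Non-existence of derivative tests

**Theorem 1 (Impossibility, i-minimizers).** *Let $p\ge3$, and let $K\subset\mathbb R^p$ be a closed convex cone which differs from $\{0\}$ and contains no hyperplane. There are a strictly convex body $A$ with $C^\infty$ boundary, a unit vector $e$, a one-parameter group of rotations $\rho_\theta$, and a single-valued Lipschitz function $F$ with the following property.*

*For every derivative $\mathcal D$ and almost every $\theta\in[0,1]$ there are $(F,G_1),(F,G_2)\in\mathcal P$ such that, for svp (1) with constraint cone $\rho_\theta K$:*

*(i) both problems have the contact data $(A,\{0\},\mathbb R_+e)$, and $\mathcal D(F,G_1)=\mathcal D(F,G_2)$;*

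*(ii) $G_1$ and $G_2$ have contact of infinite order;*

*(iii) $(0,0)$ is a stable i-minimizer for $(F,G_1)$ and a descent point for $(F,G_2)$.*

**Proof.** We first find a unit vector $e\in K'$ such that $K\cap H$, where $H=e^\perp$, is non-zero and does not span $H$.

$1^0$. Let $\Lambda=K\cap(-K)\ne\{0\}$. Then $\dim\Lambda\le p-2$, and $K'$ spans $\Lambda^\perp$. Any unit vector $e$ in the relative interior of $K'$ gives $K\cap H=\Lambda$.

$2^0$. Let $K$ be pointed. If $K$ is a ray, take $e\perp K$. Otherwise $K$ has an exposed ray [14, Corollary 18.7.1], and we take $e$ exposing it. Here we use $\dim H\ge2$.

Choose unit vectors $e^1\in(-K)\cap H$ and $e^2\in H$ with $e^2\perp K\cap H$. Let $\rho_\theta$ be the rotation by $\theta$ in the plane of $e^1,e^2$, and put $Q_\theta=-\rho_\theta K$. Then $v(\theta)\in Q_\theta\subset\{h\le0\}$. Moreover

$$d(v(\beta),Q_\theta)=d(v(\beta-\theta),-K)>0\quad\text{for }0<|\beta-\theta|\le1,$$

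so (8) holds by compactness.

Take the smooth body $A$ of Lemma 3 and the family $G_\omega$ of Lemma 4. By (7), the contact data are $(A,\{0\},\mathbb R_+e)$ for all $\omega$ and $\theta$. Choose $c\in\operatorname{int}C$ with $d(c,-C)=1$, and put

$$F(x)=(\|x\|-2x_1)\,c. \tag{11}$$

By Lemma 4(d), the map $f(\omega)=\mathcal D(F,G_\omega)$ is Borel and invariant under finite changes. For almost every $\theta$, Lemma 5 provides $\omega_1,\omega_2$. Put $G_i=G_{\omega_i}$. Then (i) holds, and (ii) is Lemma 4(c).

By Lemma 4(a), all $x$ near $0$ satisfy

$$d(F(x),-C)+d(G_1(x),Q_\theta)\ge(\|x\|-2x_1)_++\tfrac12(x_1)_+\ge\tfrac14\|x\|.$$

So $(0,0)$ is a stable i-minimizer for $(F,G_1)$.

There are infinitely many $j\in\omega_2$ with $\theta\in I_j$. For these $j$ put $x^j=(t_j,0,\dots,0)$. Then $F(x^j)=-t_jc$, and $t_j\bar B\subset G_2(x^j)+\rho_\theta K$ by Lemma 4(b). So $(0,0)$ is a descent point for $(F,G_2)$. □

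We say that $\mathcal D$ *respects rotations* if $\mathcal D(F,G_1)=\mathcal D(F,G_2)$ implies $\mathcal D(F,\rho G_1)=\mathcal D(F,\rho G_2)$ for every rotation $\rho$.

**Corollary 1.** *Let $K$ be as in Theorem 1 and let $\mathcal D$ be a derivative. For Haar almost every rotation $\rho$ there are two problems with constraint cone $\rho K$ and the same derivative which satisfy (ii) and (iii). If $\mathcal D$ respects rotations, this holds for every $\rho$, and in particular for the cone $K$ itself.*

**Proof.** Consider the set of pairs $(\rho,\theta)$ for which the conclusion of Lemma 5 holds with $f(\omega)=\mathcal D(F,\rho G_\omega)$. This map is jointly Borel in $(\rho,\omega)$, so the set is analytic. It has full measure by Lemma 5 and Fubini's theorem. Its image under $(\rho,\theta)\mapsto\rho\rho_\theta$ is analytic and has full Haar measure. For the cone $\rho\rho_\theta K$ we use the svf $\rho G_{\omega_i}$.

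For the second assertion, rotate one pair given by Theorem 1 together with its cone. □

**Remark 1.** An exceptional set is unavoidable. Given countably many cones $K_i$, the derivative $(\mathcal E_{K_i})_i$ decides stability for all of them. On the other hand, any universal set can serve as $A$ if smoothness and strict convexity are not required. By Lemma 3, the obstruction is thus present for a residual set of values $G(0)\in\mathcal A$.

**Remark 2.** Definition 1 does not include arbitrary uncountable families of derivatives. No impossibility theorem could include them, since the index might be the cone itself. Property (ii), however, covers the families in common use.

- The graphs of $G_1$ and $G_2$ coincide near every point $(0,z)$ with $z\ne0$.
- At $(0,0)$ the graphs have the same tangent sets of every finite order, for every choice of the lower-order directions.
- The scalarizations $\min_{z\in G_i(x)}\langle\eta,z\rangle$ coincide near $(0,\eta)$ for each $\eta\notin\mathbb R_+e$. Indeed, by (7) these minima are attained away from $z=0$.

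The remaining indices, $z=0$ and $\eta=e$, can be included in $\mathcal D$. Note also that $(F,G_1)$ satisfies (4) at its only contact point, by Lemma 1. By (ii), so does $(F,G_2)$.

We now determine the cones for which a derivative can decide optimality, allowing it to depend in any way on the contact data. We say that $K$ *admits a derivative test* if for every triple $(A,Z,M)$ with $Z\ne\emptyset$ there is a derivative $\mathcal D$ with the following property. If two problems have the same constraint cone $\rho K$, with $\rho$ a rotation, have contact data $(A,Z,M)$, and have the same value of $\mathcal D$, then $(0,0)$ is a stable i-minimizer of both or of neither.

**Theorem 2 (Characterization of the cones).** *A closed convex cone $K\subset\mathbb R^p$ admits a derivative test if and only if $p\le2$, or $K=\{0\}$, or $K$ contains a hyperplane.*

**Proof.** Necessity follows from Theorem 1, where the contact data do not depend on $\mathcal D$. For sufficiency, fix $(A,Z,M)$ and let $\tilde K$ range over the rotated copies of $K$ which give these data.

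$1^0$. Let $M=\{0\}$. By separation, $\delta\bar B\subset A+\tilde K$ for some $\delta>0$. For $x$ near $0$ we have $A\subset G(x)+\delta\bar B$, whence

$$\delta\bar B\subset G(x)+\tilde K+\delta\bar B.$$

Since $G(x)+\tilde K$ is closed and convex, it contains $0$. So all $x$ near $0$ are feasible, and the derivative $\liminf_{x\to0}d(F(x),-C)/\|x\|$ decides.

$2^0$. Let $0\ne\eta\in M$, and let $T$ be the closed convex cone generated by $A$. Suppose that $T\cap(-\tilde K)=\{0\}$. Then $Z=\{0\}$, and $d(z,-\tilde K)\ge\alpha\|z\|$ on $A$ for some $\alpha>0$. Estimate (5) then applies to $G$ as well as to $F$. Hence, in Lemma 1, the points $z^k\in G(t_ku)$ nearest to $-\tilde K$ have bounded quotients $z^k/t_k$. It follows that (4), with $z^0=0$, is equivalent to (3). For these cones the Dini derivative decides.

Only finitely many other cones $\tilde K$ can occur. If $K=\{0\}$ or $K$ contains a hyperplane, which covers $p=1$, then at most one copy of $K$ has $\eta\in\tilde K'$. If $p=2$ and $0\ne w\in T\cap(-\tilde K)$, then $\langle\eta,w\rangle=0$. So $-\tilde K$ has a boundary ray on the line $\eta^\perp$, which leaves at most four positions.

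We take for $\mathcal D$ the Dini derivative at $z^0=0$, joined with the finitely many corresponding numbers $\mathcal E_{\tilde K}$. □

In the next theorem the cone stays fixed, so the derivative may be an epiderivative or any other construction designed for it.

**Theorem 3 (No exact sum rule).** *Let $p\ge3$, let $K\subset\mathbb R^p$ be a pointed closed convex cone, possibly $\{0\}$, and let $\mathcal D$ be a derivative. There are $(F,G_1),(F,G_2)\in\mathcal P$ with $\mathcal D(F,G_1)=\mathcal D(F,G_2)$, and a segment $\Sigma\subset\mathbb R^p$, such that $(0,0)$ is a stable i-minimizer for $(F,G_1+\Sigma)$ and a descent point for $(F,G_2+\Sigma)$.*

**Proof.** Take a unit vector $e\in\operatorname{int}K'$, so that $h(w)\ge\kappa\|w\|$ on $K$ for some $\kappa>0$. Take orthonormal $e^1,e^2\in H$, and put $Q_\theta=\mathbb R_+v(\theta)-K$.

For $\lambda\ge0$ and $w\in K$, the distance from $v(\beta)$ to $\lambda v(\theta)-w$ is at least $\kappa\|w\|$, and also at least $\sin|\beta-\theta|-\|w\|$. Hence (8) holds, with $\mu(\gamma)\ge\frac{\kappa}{1+\kappa}\sin\gamma$.

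Define $F$ by (11), and obtain $\theta$, $G_1$, $G_2$ from Lemmas 4 and 5 as before. Put $\Sigma=[0,-v(\theta)]$. Near $0$ we have

$$d(G_1(x)+\Sigma,-K)\ge d(G_1(x),Q_\theta)\ge x_1/2,$$

while $t_j\bar B\subset G_2(x^j)+\Sigma$ for infinitely many $j$. We conclude as in Theorem 1. □

**Remark 3.** Let $u=(1,0,\dots,0)$. For $K=\{0\}$ the proof gives

$$0\notin(G_1+\Sigma)'(0,0;u),\qquad 0\in\operatorname{int}(G_2+\Sigma)'(0,0;u).$$

The proof of Theorem 1, with $K$ a line, gives the same conclusion for the orthogonal projections of $G_1,G_2$ along $\rho_\theta K$. Thus for $p\ge3$ no derivative of $G$ determines the Dini derivatives of all its linear images, or of all its sums with constant segments.

Measurability can be exchanged for monotonicity. This covers, for example, set limits taken along an ultrafilter.

**Theorem 4.** *Let $\mathcal D$ be a local map, not necessarily measurable, from $\mathcal P$ to the closed subsets of a separable metric space. Suppose that $\mathcal D(F,G)\subset\mathcal D(F,\tilde G)$ whenever $G(x)\subset\tilde G(x)$ for all $x$. Then Theorem 3 holds for $\mathcal D$, and so does Theorem 1 with "almost every $\theta$" replaced by "some $\theta$".*

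**Proof.** We only need a substitute for Lemma 5. Call $\omega$ *thin* if $\sum_{j\in\omega}|I_j|<\infty$. By the Borel–Cantelli lemma, a thin set $\omega$ misses some $\theta\in[0,1]$. Adding intervals around $\theta$ with summable lengths, we get a thin set $\omega^+\supset\omega$ which hits $\theta$. Also, after removing a suitable finite part from each of countably many thin sets, their union is thin.

By transfinite recursion we obtain thin sets $\omega(\nu)$, indexed by the countable ordinals, which increase up to finite sets and satisfy $\omega(\nu+1)=\omega(\nu)^+$. By Lemma 4(d), the closed sets $\mathcal D(F,G_{\omega(\nu)})$ increase. At each strict increase they meet a new member of a countable base. Hence for some $\nu$ the sets $\omega(\nu)$ and $\omega(\nu)^+$ give the same value of $\mathcal D$. □

## 5 First-order optimality conditions

The caps of a universal body change shape indefinitely. When the caps of $G(0)$ behave regularly, they indicate how the Dini derivative should be rescaled.

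Let $(A,Z,M)$ be the contact data, and let $z^0\in Z$ and $\eta\in M$ with $\|\eta\|\le1$. Then $\langle\eta,z^0\rangle=0$. Put

$$W_t=\{z\in A-z^0+t\bar B\mid\langle\eta,z\rangle\le t\}.$$

A *scale* at $(z^0,\eta)$ is a family of invertible linear maps $\Delta_t$ such that, for some $\lambda$ and all small $t>0$,

$$\Delta_t\bar B\subset W_t\subset\lambda\Delta_t\bar B. \tag{12}$$

We define

$$(F\times G)'_\Delta(u)=\operatorname*{Limsup}_{t\to0^+}\ \Bigl[\tfrac1tF(tu)\times\Delta_t^{-1}(G(tu)-z^0)\Bigr],\qquad K_\Delta=\operatorname*{Limsup}_{t\to0^+}\Delta_t^{-1}(K+z^0).$$

For $\Delta_t=tI$ these are the Dini derivative and the cone $K[-z^0]$ of (4). This scale is available when $G(0)$ is a point.

**Theorem 5 (Necessary and Sufficient Conditions, stable i-minimizers).** *Let $(F,G)\in\mathcal P$, and let $\Delta_t$ be a scale at $(z^0,\eta)$. If*

$$\forall u\ne0:\quad(F\times G)'_\Delta(u)\cap\bigl(-(C\times K_\Delta)\bigr)=\emptyset, \tag{13}$$

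*then $(0,0)$ is a stable i-minimizer of svp (1). The converse holds whenever $\Delta_t^{-1}(K+z^0)$ converges in the sense of Painlevé–Kuratowski. This is so if $K$ and $t\mapsto\Delta_t$ are semialgebraic.*

**Proof.** Let $L\ge1$ be a Lipschitz constant of $G$ near $0$. Since $t\bar B\subset W_t$, (12) gives $\|\Delta_t^{-1}\|\le\lambda/t$. Since $A-z^0$ is convex and contains $0$, we have $W_{Lt}\subset LW_t$.

$1^0$. Suppose that $(0,0)$ is not a stable i-minimizer. Take $u,t_k,\bar y$ from Lemma 1, and choose $z^k\in G(t_ku)$ and $q^k\in-K$ with $\|z^k-q^k\|=o(t_k)$. Then

$$\langle\eta,z^k-z^0\rangle\le\|z^k-q^k\|,$$

so $z^k-z^0\in W_{Lt_k}$ for large $k$. By (12) the points $\Delta_{t_k}^{-1}(z^k-z^0)$ are bounded, and we may assume that they converge to some $\bar z$. Since $\Delta_{t_k}^{-1}(z^k-q^k)\to0$, we have $\bar z\in-K_\Delta$. The pair $(\bar y,\bar z)$ violates (13).

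$2^0$. Suppose that the sets $\Delta_t^{-1}(K+z^0)$ converge and that (13) fails for some $u\ne0$. Let $(\bar y,\bar z)$ be a point of the intersection, obtained from $y^k\in F(t_ku)$ and $z^k\in G(t_ku)$. Then $d(F(t_ku),-C)=o(t_k)$.

By the convergence, there are $q^k\in-K$ with $\Delta_{t_k}^{-1}(q^k-z^0)\to\bar z$ along the same sequence $t_k$. The first inclusion in (12) gives $q^k-z^k\in\varepsilon_kW_{t_k}$ for some $\varepsilon_k\to0^+$. Hence

$$q^k-z^k=\varepsilon_k(w^k-z^0+b^k),\qquad w^k\in G(t_ku),\quad\|b^k\|\le(1+L\|u\|)t_k.$$

By convexity,

$$\frac{z^k+\varepsilon_kw^k}{1+\varepsilon_k}\in G(t_ku),\qquad\frac{q^k+\varepsilon_kz^0}{1+\varepsilon_k}\in-K.$$

These points differ by at most $\varepsilon_k\|b^k\|=o(t_k)$. So (3) fails.

$3^0$. In the semialgebraic case, for each $w$ the function $t\mapsto d(w,\Delta_t^{-1}(K+z^0))$ is semialgebraic and bounded by $\|w\|$. It therefore has a limit as $t\to0^+$, which gives the convergence. □

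**Remark 4.** When the limit exists, $K_\Delta$ is a closed convex set, though not always a cone. Separation then turns (13) into the dual form

$$\forall u\ne0:\ \forall(\bar y,\bar z)\in(F\times G)'_\Delta(u):\ \exists(\xi,\zeta)\in C'\times\mathbb R^p:\quad\langle\xi,\bar y\rangle+\langle\zeta,\bar z\rangle>\sup_{w\in-K_\Delta}\langle\zeta,w\rangle.$$

**Corollary 2.** *Let $(F,G)\in\mathcal P$, let $0$ be feasible, let $A=G(0)$ be a convex body with real analytic boundary, and let $K$ be semialgebraic. There is a scale, depending only on the contact data, for which (13) holds if and only if $(0,0)$ is a stable i-minimizer.*

**Proof.** If $M=\{0\}$, separation shows that $Z$ contains a point $z^0\in\operatorname{int}A$. Take $\eta=0$ and $\Delta_t=\gamma I$ with a small $\gamma>0$.

Otherwise take $z^0\in Z$ and a unit vector $\eta\in M$. Near $z^0$ the boundary of $A$ is the graph, over the tangent hyperplane, of an analytic convex function $\varphi$. A compact analytic hypersurface contains no segment, so $\varphi$ vanishes to finite order along each line through $0$. With the coordinates of Lemma 2, and $\eta$ as the last basis vector, put

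$$\Delta_t=\gamma\operatorname{diag}(t^{1/k_1},\dots,t^{1/k_{p-1}},t).$$

If $\gamma$ and $t$ are small, each $(s,\tau)\in\Delta_t\bar B$ has $\varphi(s)\le t/2$ and $|\tau|\le t/2$, and so lies in $W_t$.

Conversely, each point of $W_t$ is within $t$ of a point $(s,\tau)$ with $\varphi(s)\le\tau\le2t$. Lemma 2 and convexity give $s_i=O(t^{1/k_i})$ for such points. Thus (12) holds. The scale is semialgebraic, so Theorem 5 applies. □

For these scales, the graph of $(F\times G)'_\Delta$ is a derivative in the sense of Definition 1. Hence, for semialgebraic cones, "$C^\infty$" cannot be replaced by "real analytic" in Theorem 1. Corollary 2 asks for analyticity only of the single set $G(0)$; the dependence on $x$ is merely Lipschitz.

We finish with the example used in [10] to show the need for condition $\mathbb G$.

**Example 1.** Let $n=1$, $K=\mathbb R^2_+$, and let $G(x)$ be the segment with ends $(|x|,-1)$ and $(-|x|,0)$. At the contact point $(0,-1)$, condition (4) holds for every objective, although all points $x$ are feasible.

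Take instead $z^0=(0,-1/2)$ and $\eta=(1,0)$. Then $\Delta_t=\operatorname{diag}(t,1/2)$ is a scale, and

$$\Delta_t^{-1}(G(tu)-z^0)=[(|u|,-1),(-|u|,1)],\qquad K_\Delta=\mathbb R_+\times[-1,\infty).$$

This segment meets $-K_\Delta$ at the origin for every $u$. So (13) reduces to $F'(0,0;u)\cap(-C)=\emptyset$ for all $u\ne0$, which is the correct condition for the unconstrained problem.
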